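\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\mathrel{\triangleright}}
\newcommand{\pmol}{\texorpdfstring{$\mathcal{P}$-MOL}{P-MOL}}

\title{A Simple EPTAS for Matroid Optimization with a Linear Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{matroid optimization with a linear constraint} (\pmol), the task is to
minimize or maximize a nonnegative linear function $v(S)$ over the independent
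sets or the bases of a matroid on a ground set $E$, subject to $w(S)\le L$ or to
$w(S)\ge L$. Doron-Arad, Shachnai and Shmerler (2026) proved that every problem in
this class has an efficient polynomial-time approximation scheme (EPTAS) with
running time $|E|^{O(1)}\cdot(1/\eps^2)^{O(1/\eps)}$. Their proof builds an
exchange path through the optima of a Lagrangian relaxation of a matroid
intersection problem.

We give a short proof of their theorem. The algorithm guesses how many elements to
take from each value bucket, solves a linear program, and tries all roundings of an
optimal vertex. A single dimension count shows that this vertex has at most two
fractional coordinates per bucket, and that one of its roundings is feasible and
nearly optimal. The running time improves to $|E|^{O(1)}\cdot 2^{O(1/\eps)}$.
\end{abstract}

\section{Introduction}

A \emph{matroid} $\cM=(E,\cI)$ consists of a finite set $E$ and a nonempty family
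$\cI$ of \emph{independent} subsets of $E$. The family is closed under taking
subsets, and an independent set can always be extended by some element of any
larger independent set. The maximal independent sets are the \emph{bases}; the
spanning trees of a connected graph are the standard example. The greedy algorithm
optimizes any linear function over the bases. With one additional linear constraint
the problem contains {\sc knapsack}, and one looks for approximation schemes.

\subsection{The \pmol{} Class}

We follow the notation of~\cite{DSS26}. An instance consists of a matroid
$\cM=(E,\cI)$, nonnegative values $v_e$ and weights $w_e$ for $e\in E$, and a
threshold $L\ge0$. For a vector $y$ and a set $S$, write $y(S)=\sum_{e\in S}y_e$.
The problem is
\begin{equation}\label{eq:pmol}
  \opt\ v(S)\qquad\text{s.t.}\qquad S\in\cF,\quad w(S)\tr L,
\end{equation}
where $\opt$ is $\min$ or $\max$, the family $\cF$ consists of all independent sets
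or of all bases of $\cM$, and $\tr$ is $\le$ or $\ge$. Each triple
$\mathcal P=(\opt,\cF,\tr)$ defines one \pmol{} problem. Examples are {\sc budgeted
matroid independent set}, {\sc constrained minimum basis} and {\sc knapsack-cover
with a matroid}. We write $\OPT$ for the optimal value of~\eqref{eq:pmol}.

The matroid is given by an independence oracle, and the input numbers are rational.
Running times count arithmetic operations and oracle queries. All numbers that arise
have length polynomial in the input size and $1/\eps$.

\subsection{Our Contribution}

The main theorem of Doron-Arad, Shachnai and Shmerler~\cite{DSS26} states that, for
every \pmol{} problem, a feasible solution with value within $\eps\,\OPT$ of $\OPT$
can be found in time $|E|^{O(1)}\cdot(1/\eps^2)^{O(1/\eps)}$. We give a simpler
proof, which also yields a better dependence on $\eps$ (Theorem~\ref{thm:main} and
Table~\ref{tab:times}).

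The analysis uses only elementary facts about matroids and polytopes. Two general
results are cited, both for the running time alone: the ellipsoid method solves the
linear programs, and a standard preprocessing step makes the operation count
independent of the length of the input numbers.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Dependence on $\eps$ & Reference\\
\midrule
{\sc Constrained minimum spanning tree} & $(1/\eps)^{O(1/\eps)}$ & \cite{HL04}\\
{\sc Budgeted matroid independent set} & $2^{O(\eps^{-2}\log(1/\eps))}$ & \cite{DKS23}\\
All \pmol{} problems & $(1/\eps^2)^{O(1/\eps)}$ & \cite{DSS26}\\
All \pmol{} problems & $2^{O(1/\eps)}$ & \textbf{Theorem~\ref{thm:main}}\\
\bottomrule
\end{tabular}
\caption{Running times of EPTASs, with polynomial factors omitted.}
\label{tab:times}
\end{table}

\subsection{Techniques}

\paragraph{The earlier proof.}
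The scheme of~\cite{DSS26} extends that of Hassin and Levin~\cite{HL04}. It groups
the elements into buckets of similar value and guesses how many elements an optimal
solution takes from each. It then moves the linear constraint into the objective,
and finds an optimal Lagrange multiplier by parametric search over a weighted
matroid intersection algorithm. The main step joins two Lagrangian optima by a path
of optima, in which consecutive sets differ by at most one swap per bucket. The path
is built by induction, from a lexicographic perturbation of the weights and a
negative-cycle theorem for exchange graphs~\cite{BCG88}.

\paragraph{One dimension count.}
We keep two ideas from~\cite{HL04,DSS26}: guessing the bucket counts, and losing
only one bucket width per bucket used. The remaining steps are replaced by the
following argument. Suppose that a point of the base polytope has integral bucket
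sums and $f>0$ fractional coordinates, spread over $p$ buckets. Then $f\ge2p$. By
symmetric exchange, the point can move both ways along at least $f/2$ linearly
independent directions. Keeping the bucket sums fixed costs at most $p-1$
dimensions, so at least $f/2-p+1$ remain.

This number is positive, so fixing the bucket sums creates no fractional vertex.
After the linear constraint is added, the number is at most one at a vertex, which
forces $f=2p$. The first conclusion gives a feasible rounding of the vertex, and
the second bounds its error. Neither depends on the direction of the objective or
of the constraint.

\paragraph{Buckets of equal width.}
We do not separate small elements from large ones. All buckets that can be used
have the same width, of order $\eps^2\,\OPT$. A guess is then essentially a
partition of an integer of order $1/\eps^2$. Such a partition has $O(1/\eps)$
distinct parts, and there are $2^{O(1/\eps)}$ such partitions.

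\subsection{Related Work}

\paragraph{Matroids with one linear constraint.}
Ravi and Goemans~\cite{RG96} obtained a polynomial-time approximation scheme for
{\sc constrained minimum spanning tree} from Lagrangian relaxation and adjacency of
bases, and Hassin and Levin~\cite{HL04} improved it to an EPTAS. Doron-Arad, Kulik
and Shachnai gave an EPTAS for {\sc budgeted matroid independent set}, combining
representative sets with linear programming~\cite{DKS23}. They also ruled out a
fully polynomial scheme for every nontrivial \pmol{} problem~\cite{DKS24}. Besides
the EPTAS, the paper~\cite{DSS26} contains a hardness result for the intersection of
two matroids, which we do not revisit.

\paragraph{Matroid polytopes.}
The ingredients of our dimension count are known. Grandoni and
Zenklusen~\cite[Theorem~4]{GZ10} proved by uncrossing that a point on a
$d$-dimensional face of a matroid polytope has at most $2d$ fractional coordinates.
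They round these coordinates down, which need not give a base or preserve a covering
constraint. We derive their bound for base polytopes from Brualdi's symmetric
exchange~\cite{Bru69}, applied inside a convex combination as in swap
rounding~\cite{CVZ10}. Part~(i) of Lemma~\ref{lem:vertices} is a special case of
Edmonds' theorem on the matroid intersection polytope~\cite{Edm70}, and proving such
statements by counting is standard in iterative rounding~\cite{LRS11}. Eisenbrand,
Rohwedder and W\k{e}grzycki~\cite{ERW24} also combine a vertex of a linear program
with guessed class counts, through a proximity theorem, to find bases of exactly
prescribed weight.

\section{A Simple EPTAS for the \pmol{} Class}

Fix an instance of~\eqref{eq:pmol} with $n:=|E|\ge1$. After replacing $\eps$ by
$1/\lceil1/\eps\rceil$, we may assume that $1/\eps$ is an integer. Set
\[
  m:=4/\eps,\qquad T:=m^2 .
\]
We write $\chi_S$ for the incidence vector of $S\subseteq E$, and $\chi_e$ for
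$\chi_{\{e\}}$.

\subsection{Buckets and Configuration Vectors}

The algorithm tries every estimate $V$ of $\OPT$ in the set
$\cV:=\{\,j\,v_e : e\in E,\ j=0,1,\dots,n\,\}$. Given $V$, let $\delta:=V/T$ and
define the \emph{buckets}
\begin{align*}
  B_0&:=\{e\in E: v_e\le\delta\},\\
  B_i&:=\{e\in E: i\delta<v_e\le(i+1)\delta\}\qquad(0<i<T),\\
  B_T&:=\{e\in E: v_e>V\}.
\end{align*}
Every element lies in exactly one bucket, also when $V=0$. Within any bucket other
than $B_T$, values differ by at most $\delta$. A \emph{configuration vector} is a
vector $\vec k=(k_0,\dots,k_T)$ of nonnegative integers with
\begin{equation}\label{eq:config}
  k_0\le n,\qquad k_T=0,\qquad \sum_{i=0}^{T} i\,k_i\le T .
\end{equation}

\begin{lemma}\label{lem:guess}
Let $S^*$ be an optimal solution. There is $V\in\cV$ with $V\le2\,\OPT$ for which
the numbers $k_i=|S^*\cap B_i|$ form a configuration vector.
\end{lemma}

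\begin{proof}
If $\OPT=0$, take $V=0$; then $S^*\subseteq B_0$. Otherwise, let $e$ be an element
of $S^*$ of largest value, so that $0<v_e\le\OPT\le n\,v_e$. Then
$V:=\lceil\OPT/v_e\rceil\,v_e$ lies in $\cV$, and $\OPT\le V\le2\,\OPT$. No element
of $S^*$ has value above $V$, so $k_T=0$. Finally,
$\delta\sum_i i\,k_i\le v(S^*)\le V=\delta T$.
\end{proof}

\begin{lemma}\label{lem:count}
A configuration vector has at most $2m$ nonzero entries. There are at most
$(n+1)\exp(3m)$ configuration vectors.
\end{lemma}

\begin{proof}
More than $2m$ nonzero entries would give $\sum_i i\,k_i\ge0+1+\dots+2m>T$.

The second claim is the classical estimate for integer partitions
(see~\cite[Chapter~15]{vLW01}). Put $z:=\exp(-1/m)$. Each tuple $(k_1,\dots,k_T)$
allowed by~\eqref{eq:config} contributes a term $z^{\sum_i ik_i}\ge z^T=\exp(-m)$ to
the expansion of $\prod_{i\ge1}(1-z^i)^{-1}$, and
\[
  \ln\prod_{i\ge1}\frac1{1-z^i}
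  =\sum_{j\ge1}\sum_{i\ge1}\frac{z^{ij}}{j}
  =\sum_{j\ge1}\frac{1}{j\,(\exp(j/m)-1)}
  \le\sum_{j\ge1}\frac{m}{j^2}\le2m .
\]
So there are at most $\exp(3m)$ such tuples, and $n+1$ choices of $k_0$.
\end{proof}

\subsection{The Linear Program and Its Vertices}

Fix $V\in\cV$ and a configuration vector $\vec k$ such that $\cF$ has a member of
size $K:=\sum_ik_i$. For either choice of $\cF$, its members of size $K$ are exactly
the bases of the truncated matroid $\cM_K:=(E,\{S\in\cI:|S|\le K\})$. Define the
polytopes
\begin{align*}
  P&:=\operatorname{conv}\{\chi_S : S\text{ is a base of }\cM_K\},\\
  Q&:=\{x\in P : x(B_i)=k_i\text{ for all }i\},\\
  R&:=\{x\in Q : w\cdot x\tr L\}.
\end{align*}
Our linear program optimizes $v\cdot x$ over $R$. To study its vertices we need the
symmetric exchange property, whose short proof we recall.

\begin{lemma}[Brualdi~\cite{Bru69}]\label{lem:exchange}
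Let $A,A'$ be bases of a matroid and let $a\in A\setminus A'$. There is
$b\in A'\setminus A$ such that $A-a+b$ and $A'-b+a$ are both bases.
\end{lemma}

\begin{proof}
Let $C$ be the unique circuit in $A'+a$. The set $C-a$ spans $a$ and the set $A-a$
does not, so some $b\in C-a$ is not spanned by $A-a$. Hence $b\notin A$ and $A-a+b$
is a base. Since $b\in C$, the set $A'-b+a$ contains no circuit, so it is a base
too.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:vertices}
\textup{(i)} Every vertex of $Q$ is the incidence vector of a base of $\cM_K$.
\textup{(ii)} Every vertex of $R$ has either zero or two fractional coordinates in
each bucket.
\end{lemma}

\begin{proof}
The integral points of $P$ are incidence vectors of bases, so both claims hold for
integral vertices. Consider any $x\in Q$ for which $U:=\{e:0<x_e<1\}$ is nonempty,
and let $p$ be the number of buckets that meet $U$. As every $x(B_i)$ is an integer,
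each of these buckets contains at least two elements of $U$. Thus $|U|\ge2p$. Let
\[
  D:=\{d\in\mathbb R^E : x+\eta d\in P\text{ and }x-\eta d\in P
  \text{ for some }\eta>0\}.
\]
This is a linear space because $P$ is convex. Every $d\in D$ vanishes outside $U$,
since $P\subseteq[0,1]^E$. It also satisfies $d(E)=0$, since all points of $P$ have
coordinate sum $K$.

We claim that $\dim D\ge|U|/2$. Write $x$ as a convex combination of bases with
positive coefficients, and let $a\in U$. The combination includes a base $A$ that
contains $a$ and a base $A'$ that does not. Take $b$ from
Lemma~\ref{lem:exchange}. Shifting a small weight $\eta$ from $A$ to $A-a+b$ moves
$x$ by $\eta(\chi_b-\chi_a)$. Shifting it instead from $A'$ to $A'-b+a$ moves $x$ by
the opposite vector. Hence $d^a:=\chi_b-\chi_a$ belongs to $D$. Now choose a maximal
linearly independent subfamily of $(d^a)_{a\in U}$. It spans every $d^a$, so the
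supports of its members cover $U$. Each support has size two, and the claim follows.

Let $D_0:=\{d\in D: d(B_i)=0\text{ for all }i\}$. On $D$, only the equations of the
$p$ buckets that meet $U$ can be nontrivial, and one of them follows from the others
because $d(E)=0$. Therefore
\begin{equation}\label{eq:dim}
  \dim D_0\ \ge\ |U|/2-(p-1)\ \ge\ 1 .
\end{equation}
For $d\in D_0$ and small $\eta>0$, both points $x\pm\eta d$ lie in $Q$. So $x$ is
not a vertex of $Q$, which proves~(i).

Suppose that $x$ is a vertex of $R$. Then no nonzero $d\in D_0$ has $w\cdot d=0$,
since otherwise both points $x\pm\eta d$ would lie in $R$. Hence $\dim D_0\le1$, and
\eqref{eq:dim} gives $|U|\le2p$. Each of the $p$ buckets therefore contains exactly
two elements of $U$, which proves~(ii).
\end{proof}

\subsection{Deriving the EPTAS}

Call $S\subseteq E$ a \emph{rounding} of $x\in[0,1]^E$ if $\chi_S$ agrees with $x$
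on every coordinate where $x$ is integral.

\begin{lemma}\label{lem:round}
A vertex $x$ of $R$ has at most $2^{4m}$ roundings. One of them is a feasible
solution $S$ of~\eqref{eq:pmol} with $|v(S)-v\cdot x|\le2V/m$.
\end{lemma}

\begin{proof}
A bucket $B_i$ with a fractional coordinate has $k_i>0$. So it is not $B_T$, and by
Lemma~\ref{lem:count} there are at most $2m$ such buckets. By
Lemma~\ref{lem:vertices}(ii), $x$ has at most $4m$ fractional coordinates.

By Lemma~\ref{lem:vertices}(i), $x$ is a convex combination, with positive
coefficients, of vectors $\chi_S\in Q$ with $S\in\cF$. Each of these sets is a
rounding of $x$. The corresponding average of their weights is $w\cdot x\tr L$, so
one of them satisfies $w(S)\tr L$. Fix this feasible solution $S$.

A bucket without fractional coordinates contributes the same amount to $v(S)$ and
to $v\cdot x$. Any other bucket $B_i$ has exactly two fractional coordinates $a,b$.
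Since $x(B_i)=k_i=|S\cap B_i|$, we have $x_a+x_b=1$, and $S$ contains exactly one of
$a$ and $b$. The two contributions thus differ by at most $|v_a-v_b|\le\delta$. In
total, $|v(S)-v\cdot x|\le2m\delta=2V/m$.
\end{proof}

\begin{algorithm}[ht]
\caption{Approximation scheme for~\eqref{eq:pmol}}
\label{alg:main}
\begin{algorithmic}[1]
  \For{each $V\in\cV$ and each configuration vector $\vec k$}
    \If{$\cF$ has a member of size $\sum_ik_i$ and $R\neq\emptyset$}
      \State Compute a vertex $x$ of $R$ that attains $\opt\{v\cdot x:x\in R\}$.
      \State Test all roundings of $x$, and record those that are feasible
             for~\eqref{eq:pmol}.
    \EndIf
  \EndFor
  \State \Return the best recorded set, or ``infeasible'' if there is none.
\end{algorithmic}
\end{algorithm}

The scheme is Algorithm~\ref{alg:main}. Its implementation uses two standard
results.

\begin{fact}[{Gr\"otschel, Lov\'asz and Schrijver~\cite[Theorem~6.4.9 and
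Section~6.5]{GLS88}}]\label{fact:gls}
Consider polytopes in $\mathbb R^n$ that can be described by rational inequalities,
each of encoding length at most a given bound $\varphi$. For these polytopes, linear
optimization and separation reduce to each other in time polynomial in $n$,
$\varphi$ and the length of the input vector. The optimization algorithm can be
required to return an optimal vertex or report that the polytope is empty.
\end{fact}

\begin{fact}[Frank and Tardos~\cite{FT87}]\label{fact:ft}
There is a strongly polynomial algorithm that, given $c\in\mathbb Q^r$ and a
positive integer $N$, finds $\bar c\in\mathbb Z^r$ with
$\|\bar c\|_\infty\le2^{4r^3}N^{r(r+2)}$ such that
$\operatorname{sign}(\bar c\cdot y)=\operatorname{sign}(c\cdot y)$ for all
$y\in\mathbb Z^r$ with $\|y\|_1<N$.
\end{fact}

\begin{theorem}\label{thm:main}
For every \pmol{} problem and every $\eps>0$, there is a deterministic algorithm
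with running time $|E|^{O(1)}\cdot2^{O(1/\eps)}$ that either correctly reports that
the instance is infeasible, or returns a feasible solution $S$ with
\[
  v(S)\le(1+\eps)\,\OPT\quad\text{if }\opt=\min,
  \qquad
  v(S)\ge(1-\eps)\,\OPT\quad\text{if }\opt=\max .
\]
\end{theorem}

\begin{proof}
\emph{Correctness.} Algorithm~\ref{alg:main} records only feasible sets, so it is
correct on infeasible instances. Otherwise, let $S^*$ be an optimal solution, and
consider the iteration with $V$ and $\vec k$ from Lemma~\ref{lem:guess}. There
$\chi_{S^*}\in R$, so the computed vertex satisfies $v\cdot x\le\OPT$ if
$\opt=\min$, and $v\cdot x\ge\OPT$ if $\opt=\max$. By Lemma~\ref{lem:round}, the
algorithm records a set $S$ with
\[
  |v(S)-v\cdot x|\ \le\ 2V/m\ \le\ 4\,\OPT/m\ =\ \eps\,\OPT .
\]

\emph{Running time.} The configuration vectors can be listed entry by entry, since
every valid prefix extends by zeros. By Lemma~\ref{lem:count} there are at most
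$n(n+1)^2\exp(3m)$ iterations. The polytope $P$ has $0/1$ vertices, so it is
described by inequalities of length $n^{O(1)}$, and the greedy algorithm optimizes
over it. By Fact~\ref{fact:gls} we can separate over $P$. Checking $T+2$ further
constraints separates over $R$, and Fact~\ref{fact:gls} then finds $x$ or shows that
$R=\emptyset$. Each iteration tests at most $2^{4m}$ roundings. The total time is
$2^{O(1/\eps)}$ times a polynomial in the encoding length of the instance.

To replace the encoding length by $n$, first apply Fact~\ref{fact:ft} to
$c=(v,w,L)$ with $N=mn$, and run the algorithm on the resulting numbers. These have
$(n\log m)^{O(1)}$ bits. With $q:=1/\eps$, each of the conditions
\[
  c_j\ge0,\qquad w(S)\tr L,\qquad q\,v(S)\le(q+1)\,v(S'),\qquad
  q\,v(S)\ge(q-1)\,v(S'),
\]
for $S,S'\subseteq E$, is determined by the sign of $c\cdot y$ for an integer vector
$y$ with $\|y\|_1\le(2q+1)n<N$. The new instance is therefore nonnegative, and it has
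the same feasible solutions and the same $(1\pm\eps)$-approximate solutions as the
original.
\end{proof}

\section{Discussion}

Once the bucket counts are fixed, one vertex of the natural linear program is enough
to approximate every \pmol{} problem. Apart from truncation, the matroid enters the
analysis only through symmetric exchange, and it enters the algorithm only through
the greedy algorithm and independence tests.

Because we use the ellipsoid method, the polynomial factor in our running time is
large. For spanning trees, the combinatorial scheme of~\cite{HL04} has a better
dependence on the size of the graph. As for the dependence on $\eps$, the lower bound
of~\cite{DKS24} excludes a polynomial in $1/\eps$. We do not know whether
$2^{o(1/\eps)}$ is attainable for general matroids.

\end{document}
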